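# Calmness, strongly regular equations and Lipschitz retractions for $C^1$ constraint systems with compact derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study calmness of $C^1$ systems $g(x)\in D$ in Banach spaces at a solution $x^0$. Let $D$ be closed and convex and $Dg(x^0)$ compact, as for finite and semi-infinite inequality systems. Then calmness holds if and only if a single strongly regular equation, built from $D$, $Dg(x^0)$ and a small parameter, solves the system from every nearby starting point. Calm solution sets are therefore local Lipschitz retracts. In a Hilbert space, and for a derivative of finite rank, the retraction can be chosen with Lipschitz rank $1+\eta$ and with displacement at most $1+\eta$ times the distance, for any $\eta>0$. For closed semialgebraic $D\subset\mathbb R^m$, finitely many strongly regular equations characterize calmness.

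**Key words.** calmness, error bounds, strong regularity, Lipschitz retractions, semi-infinite systems, semialgebraic sets.

**Mathematics Subject Classification 2020.** 49J53, 49K40, 90C31, 90C34.

## 1 Introduction

Calmness guarantees that a point with a small residual is close to a solution. It does not say whether this solution can be chosen in a stable way. We show that a stable choice is possible for large classes of systems, and that it comes from equations which are regular even if the system is degenerate.

Our model is

$$\text{(1.1)}\qquad S(p)=\{x\in X\mid g(x)\in p+D\},\qquad g\in C^1(X,Y),$$

where $X,Y$ are Banach spaces, $D\subset Y$ is closed and $x^0\in S(0)$. Throughout,

$$A=Dg(x^0),\qquad d_D(y)=\operatorname{dist}(y,D),\qquad \phi(x)=d_D(g(x)),$$

and $B$ is the closed unit ball of the space at hand. For each $\varepsilon>0$, the map $g-A$ has Lipschitz rank $\varepsilon$ near $x^0$.

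**Definition 1.** $S$ is *calm* at $(0,x^0)$ if, for some $L$,

$$\text{(1.2)}\qquad \operatorname{dist}(x,S(0))\le L\,\phi(x)\quad\text{for all $x$ near }x^0.$$

The infimum of these $L$ is denoted by $\operatorname{clm}S$. A *local retraction* maps a neighborhood of $x^0$ into $S(0)$ and fixes the solutions in that neighborhood. An equation $G(u)=0$ is *strongly regular* at a solution if $G$ has a single-valued Lipschitz local inverse there. ◇

**Remark 1.** The operator $A$ has finite rank whenever $X$ or $Y$ has finite dimension. The following systems are covered.

(i) Inequalities $g_i(x)\le p_i$, $i\in I$, where $I$ is finite or compact and $g_i(x)$, $Dg_i(x)$ are continuous on $I\times X$. Here $Y=C(I)$, $D$ is the cone of nonpositive functions and $\phi=\max_i g_i^+$. The operator $A$ is compact by the Arzelà–Ascoli theorem.

(ii) Semidefinite and second-order cone constraints, where $D$ is convex.

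(iii) Rank constraints and ordinary or semidefinite complementarity systems, where $D$ is semialgebraic. ◇

Our goal is to strengthen the characterizations of Heerda and Kummer [11, Theorems 4.5 and 4.6] in three ways.

- For convex $D$ and compact $A$, their family of metrically regular subsystems is replaced by one strongly regular equation. The limit of the related solution method is a Lipschitz function of the starting point (Theorem 4.2).
- If, in addition, $X$ is a Hilbert space and $A$ has finite rank, calmness yields local retractions that are almost nonexpansive and give almost nearest points (Theorem 4.3).
- For semialgebraic $D\subset\mathbb R^m$, a finite list of strongly regular equations characterizes calmness (Theorem 4.4).

Section 2 discusses earlier work and the role of the hypotheses. Section 3 provides the main tool for the convex case. The results are structural: the constants in Section 3 grow rapidly with the dimension, and the list in Theorem 4.4 is obtained by compactness.

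## 2 Comments in view of crucial systems, methods and projections

For finitely many $C^1$ inequalities, [11, Theorem 4.6] says that $S$ is calm exactly if

$$\text{(2.1)}\qquad Dg_i(x^0)u<0\quad\forall i\in J$$

is solvable for every set $J=\{i\mid g_i(x^k)/\phi(x^k)\to1\}$ generated by infeasible points $x^k\to x^0$. By [11, Theorem 4.5], see also [13], calmness is also equivalent to a positive lower bound for the step parameter of a certain method, which then converges linearly.

Li, Meng and Yang [15] obtained a criterion of type (2.1), with the exact modulus, for compact index sets and $X=\mathbb R^n$. For finitely many smooth constraints, calmness is equivalent to relaxed quasinormality [1]. For nonconvex $D$, outer subdifferentials and directional quasinormality give sufficient conditions [3, 6, 12]. Newton-type methods converge rapidly under piecewise error bounds [8]. These results estimate distances or rates; they do not give a Lipschitz choice of solutions.

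Continuous retractions with an error estimate are known under conditions on outer Clarke subgradients [5]. If $X$ is a Hilbert space, $D$ is convex and $Dg$ is *Lipschitz*, a calm solution set is prox-regular, so the metric projection is a Lipschitz local retraction [16]. This fails for $C^1$ data.

**Example 1.** Let $S(0)=\{x\in\mathbb R^2\mid x_2-|x_1|^{3/2}\le0\}$ and $x^0=0$. The gradient does not vanish, so $S$ is calm. For $s>0$, no nearest point to $(0,s)$ lies on the axis $x_1=0$. Off this axis, nearest points lie in the same closed half-plane as $x$. Hence the projection has no continuous selection. There is no nonexpansive local retraction either, since $S(0)$ is not convex near $0$. ◇

The next two examples show that Theorem 4.2 needs both convexity and compactness.

**Example 2.** Let $g(x)=(x_2,\,x_1^2-x_2)$, $D=\{y\mid\min\{y_1,y_2\}\le0\}$ and $x^0=0$. Changing $x_2$ shows that $S$ is calm. Every path in $S(0)$ from $(s,0)$ to $(s,s^2)$ passes through the origin. A Lipschitz local retraction would produce such a path of length $O(s^2)$, so none exists. ◇

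**Example 3.** Let $X=Y=\ell^4$, $g=\mathrm{id}$, $x^0=0$, and let $D$ be an uncomplemented closed subspace. Then (1.2) holds with $L=1$. If $R$ were a Lipschitz local retraction, a pointwise weak cluster point of the maps $kR(\cdot/k)$ would be a Lipschitz retraction of $X$ onto $D$. But a reflexive subspace which is a Lipschitz retract is complemented, by a theorem of Lindenstrauss [4, Chapter 7]. ◇

## 3 Convex functions in $\mathbb R^n$

In this section, $|\cdot|$ is the sum norm. Fix $\Lambda>0$. Let $\mathcal F_n$ consist of the convex functions $f:\mathbb R^n\to[0,\infty)$ of Lipschitz rank $\Lambda$, and put $\|f-f'\|=\sup|f-f'|\le\infty$. We call $z$ *$\lambda$-stationary* for $f$ if

$$f(w)\ge f(z)-\lambda|w-z|\qquad\forall w .$$

Such points exist by Ekeland's principle [7], and parametric variational principles give continuous selections [9]. We need a Lipschitz selection. The first step below uses the averaging idea behind the Steiner point of a convex set [4, Chapter 2]. Averaging alone is not enough, because the $\lambda$-stationary points need not form a convex set.

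**Lemma 3.1.** *There is $\gamma_n\ge1$ such that, for each $c>0$, some Lipschitz map $T_{n,c}:\mathcal F_n\times\mathbb R^n\to\mathbb R^n$ has the following property. The point $T=T_{n,c}(f,z)$ is $\gamma_nc$-stationary for $f$, and*

$$\text{(3.1)}\qquad f(T)+c|T-z|\le f(z).\qquad ◇$$

*Proof.* The case $n=0$ is trivial with $\gamma_0=1$. Assume the assertion for $n-1$ and write $\gamma=\gamma_{n-1}$.

*Averaging.* For $a\in(-2c,2c)^n$, let $z_a$ be a maximizer in

$$h(a)=\max_w\,\{\langle a,w-z\rangle-f(w)-2c|w-z|\}.$$

The function $h$ is finite and convex, and $z_a-z=\nabla h(a)$ almost everywhere. For $a\in[-c,c]^n$, the point $z_a$ is $3c$-stationary and satisfies (3.1). Let $E$ denote the mean over this cube and put $z^0=Ez_a$. By convexity, $z^0$ satisfies (3.1) too.

Replacing $(f,z)$ by $(f',z')$ changes $h$ by at most $\|f-f'\|+\Lambda|z-z'|$. The number $E\,\partial_jh$ is the difference of the means of $h$ over two opposite faces, divided by $2c$. Hence $z^0$ is a Lipschitz function of $(f,z)$.

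Put $\Delta=E|z_a-z^0|$. Averaging the stationarity inequalities gives

$$\text{(3.2)}\qquad f(w)\ge f(z^0)-3c\,(|w-z^0|+\Delta)\qquad\forall w.$$

*Corrections in hyperplanes.* Put $c_1=3c(4n+1)$ and $c_{j+1}=11n\gamma c_j$. For $j=1,\dots,n$, restrict $f$ to the hyperplane $\{w\mid w_j=z^{j-1}_j\}$ and apply $T_{n-1,c_j}$ at $z^{j-1}$. Call the result $z^j$, and set $T=z^n$.

Each restriction depends in a Lipschitz way on $f$ and on the position of the hyperplane. Thus $T$ is Lipschitz in $(f,z)$. Moreover,

$$\text{(3.3)}\qquad f(z^j)+c_j|z^j-z^{j-1}|\le f(z^{j-1}).$$

Summation yields (3.1), as well as $f(z^j)+c_1|z^j-z^0|\le f(z^0)$. Together with (3.2), the latter gives

$$\text{(3.4)}\qquad |z^j-z^0|\le \Delta/(4n)\qquad\forall j .$$

*Stationarity.* If $\Delta=0$, then $T=z^0$ is $3c$-stationary by (3.2). Otherwise choose $j$ with $E|(z_a-z^0)_j|\ge\Delta/n$. This coordinate has mean zero, so its positive and negative parts each have mean at least $\Delta/(2n)$. By (3.4),

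$$\text{(3.5)}\qquad E\,[\pm(z_a-z^j)_j]^+\ge\Delta/(4n)\quad\text{for both signs.}$$

The point $z^j$ is $\gamma c_j$-stationary in its hyperplane. By the convex sum rule, some $q\in\partial f(z^j)$ satisfies $|q_i|\le\gamma c_j$ for all $i\ne j$. Since

$$\langle q,z_a-z^j\rangle\le f(z_a)-f(z^j)\le3c|z_a-z^j|,$$

we obtain $q_j(z_a-z^j)_j\le2\gamma c_j|z_a-z^j|$. Take positive parts and average. Then (3.4) and (3.5) give $|q_j|\le10n\gamma c_j$.

Thus $z^j$ is $10n\gamma c_j$-stationary on all of $\mathbb R^n$. All later constants $c_i$ exceed this number, so (3.3) forces $T=z^j$. The assertion follows with $\gamma_n=3(4n+1)(11n\gamma)^n$. □

**Theorem 3.2.** *For each $\lambda>0$ there are $K=K(n,\Lambda,\lambda)\ge1$ and a map $s:\mathcal F_n\to\mathbb R^n$ such that $s(f)$ is $\lambda$-stationary for $f$, $|s(f)|\le Kf(0)$, and*

$$\text{(3.6)}\qquad |s(f)-s(f')|\le K\max_{|z|\le Kf(0)}|f(z)-f'(z)|.\qquad ◇$$

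*Proof.* For $\rho\ge0$, let $f^\rho(w)=\min_{|z|\le\rho}\{f(z)+\Lambda|w-z|\}$. This function belongs to $\mathcal F_n$ and equals $f$ on $\rho B$. Also,

$$\|f^\rho-(f')^{\rho'}\|\le\max_{\rho B}|f-f'|+2\Lambda|\rho-\rho'|.$$

Put $c=\lambda/\gamma_n$, $\rho=2f(0)/c$ and $s(f)=T_{n,c}(f^\rho,0)$. Then (3.6) holds for large $K$, and (3.1) gives $|s(f)|\le\rho/2$.

If $f(0)=0$, then $s(f)=0$ minimizes $f$. Otherwise $f=f^\rho$ near $s(f)$. So $s(f)$ minimizes the convex function $f+\lambda|\cdot-s(f)|$ locally, hence globally. □

## 4 Calmness and assigned regular equations

### 4.1 Correctors and the solution method

A *corrector* is a Lipschitz map $\sigma:Y\to X$ which vanishes on $D$. To a corrector and a starting point $x$ we assign the equation

$$\text{(4.1)}\qquad u=\sigma\big(g(x+u)-Au\big)$$

and the following method.

**ALG($\sigma$):** Put $x^1=x$ and $x^{k+1}=x+\sigma\big(g(x^k)+A(x-x^k)\big)$.

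The next lemma is the usual contraction argument with a frozen derivative, cf. [17].

**Lemma 4.1.** *Let $\sigma$ have Lipschitz rank $K$, and let $g-A$ have rank $\varepsilon\le1/(2K)$ on a set $U\supset x+2K\phi(x)B$. Then (4.1) has exactly one solution with $R(x):=x+u\in U$. It satisfies*

$$\text{(4.2)}\qquad \|R(x)-x\|\le2K\phi(x),\qquad \|x^{k+1}-R(x)\|\le K\varepsilon\,\|x^k-R(x)\|.$$

*If $(g',x')$ satisfies these hypotheses with the same $A$ and $U$, its solution $u'$ obeys*

$$\text{(4.3)}\qquad \|u-u'\|\le2K\big((\|A\|+\varepsilon)\|x-x'\|+\sup\nolimits_U\|g-g'\|\big).\qquad ◇$$

*Proof.* The right side of (4.1) has rank $K\varepsilon\le\frac12$ in $u$, and norm at most $K\phi(x)$ at $u=0$. It is therefore a contraction of $2K\phi(x)B$, and it has no second fixed point in $U-x$. Subtracting the equations for $u$ and $u'$ gives (4.3). □

So, whether or not $S$ is calm, (4.1) is strongly regular for $x$ near $x^0$ and $R$ is Lipschitz there. The convergence factor of ALG($\sigma$) tends to zero as $x\to x^0$. The only question is whether $R(x)$ solves the original system.

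We shall use calmness in the following form. If $L>\operatorname{clm}S$ and $\varepsilon>0$, then for every $\xi$ near $x^0$,

$$\text{(4.4)}\qquad \exists u:\quad\|u\|\le L\phi(\xi),\qquad d_D(g(\xi)+Au)\le\varepsilon\phi(\xi).$$

Indeed, it suffices to choose $\xi+u\in S(0)$ with $\|u\|\le L\phi(\xi)$.

### 4.2 One equation for convex sets

Let $D$ be convex, $A$ compact and $\lambda>0$. Choose $v_1,\dots,v_n\in B$ such that every point of $A(B)$ lies within distance $\lambda$ of some $Av_j$. With $s$ from Theorem 3.2 and $\Lambda=1+\|A\|$, put

$$\text{(4.5)}\qquad Vz=\sum_jz_jv_j,\qquad f_y(z)=d_D(y+AVz),\qquad \sigma_\lambda(y)=Vs(f_y).$$

Since $\|f_y-f_{y'}\|\le\|y-y'\|$ and $f_y(0)=d_D(y)$, the map $\sigma_\lambda$ is a corrector of rank $K$. It is built from $D$, $A$ and $\lambda$ alone. Let $R_\lambda(x)$ be the limit of ALG($\sigma_\lambda$).

**Theorem 4.2.** *Let $D$ be closed and convex and let $A$ be compact. The following statements are equivalent.*

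1. *$S$ is calm at $(0,x^0)$.*
2. *There is $\alpha>0$ such that, for all $x$ near $x^0$ with $\phi(x)>0$, the following inequality has a solution $u$:*
$$\text{(4.6)}\qquad d_D(g(x)+Au)+\alpha\|u\|<\phi(x).$$
3. *For some $\lambda>0$, one has $R_\lambda(x)\in S(0)$ for all $x$ near $x^0$.*
4. *There is a Lipschitz local retraction $R$ with $\|R(x)-x\|\le L\phi(x)$ for some $L$.*

*In this case, statement 3 holds for every $\lambda>0$ with $2\lambda\operatorname{clm}S<1$.* ◇

**Comments:**

(i) For inequalities, solvability of (4.6) means that some $u$ satisfies $Dg_i(x^0)u<-\alpha\|u\|$ whenever $g_i(x)=\phi(x)$. The equivalence of 1 and 2 is thus the known criterion of [11, 15], written for a general convex set. The contribution lies in statements 3 and 4.

(ii) Statement 3 involves no sequences, no unknown index sets and no error estimate. The estimate follows from feasibility of $R_\lambda(x)$.

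(iii) For finitely many inequalities, Section 3 can be avoided. Choose $V$ with $AV(\mathbb R^n)=A(X)$ and replace $s(f_y)$ by the minimizer of $f_y$ of least Euclidean norm. This is a single-valued polyhedral function of $y$, hence Lipschitz [18]. No parameter $\lambda$ is needed then.

*Proof.* (1 ⇒ 2) Let $\alpha\operatorname{clm}S<1$. Choose $L>\operatorname{clm}S$ and $\varepsilon>0$ with $\alpha L+\varepsilon<1$. Then (4.4) yields (4.6).

(2 ⇒ 3) Let $\lambda\le\alpha/2$, $\xi=R_\lambda(x)$, $y=g(\xi)-A(\xi-x)$ and $z=s(f_y)$. By (4.1), $\xi-x=Vz$. Stationarity of $z$ therefore reads

$$d_D(g(\xi)+AVw)\ge\phi(\xi)-\lambda|w|\qquad\forall w\in\mathbb R^n.$$

Given $u\in X$, some vector $w=\|u\|e_j$ satisfies $\|AVw-Au\|\le\lambda\|u\|$. Hence

$$\text{(4.7)}\qquad d_D(g(\xi)+Au)+2\lambda\|u\|\ge\phi(\xi)\qquad\forall u\in X.$$

So (4.6) has no solution at $\xi$. For $x$ near $x^0$, also $\xi$ is near $x^0$, and we conclude $\phi(\xi)=0$.

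(3 ⇒ 4) follows from Lemma 4.1, and (4 ⇒ 1) is immediate. For the last assertion, take $\alpha=2\lambda$ above. □

### 4.3 Almost nonexpansive retractions

The Lipschitz rank of $R_\lambda$ may be very large. A preliminary step removes this defect.

**Theorem 4.3.** *Let $X$ be a Hilbert space, $D$ closed and convex, and $A$ of finite rank. If $S$ is calm at $(0,x^0)$, then for each $\eta>0$ there is a local retraction $\hat R$ such that, for $x,x'$ near $x^0$,*

$$\text{(4.8)}\qquad \|\hat R(x)-\hat R(x')\|\le(1+\eta)\|x-x'\|,\qquad \|\hat R(x)-x\|\le(1+\eta)\operatorname{dist}(x,S(0)).\qquad ◇$$

Thus statement 4 of Theorem 4.2 holds with any Lipschitz rank above $1$ and any $L>\operatorname{clm}S$. By Example 1, neither estimate in (4.8) can be required with $\eta=0$ for a continuous retraction.

*Proof.* Write $X=Z\oplus W$ with $W=\ker A$, $Z=W^\perp$, and $x=(z,w)$. Choose the vectors $v_j$ of (4.5) in $Z$, and let $R=R_\lambda$ be a local retraction from Theorem 4.2. Then $R(x)\in x+Z$. If $Z=\{0\}$, then $R$ is the identity and we are done.

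The symbols $o(\cdot)$ below refer to $x\to x^0$ and are uniform in all other variables.

*Step 1: distance in slices.* Put $d(x)=\operatorname{dist}(x,\,S(0)\cap(x+Z))$. By (4.2), $d\le2K\phi$ near $x^0$. The function $d$ has rank $1$ along $Z$. Shifting a solution by a small $w\in W$ creates a residual $o(1)\|w\|$, so $d$ has rank $o(1)$ along $W$. As $d$ vanishes on $S(0)$, it follows that

$$\text{(4.9)}\qquad d(x)\le(1+o(1))\operatorname{dist}(x,S(0)).$$

*Step 2: a smoothed projection.* Fix $\delta\in(0,\frac12)$ with $2\delta<\eta$, and an even $C^\infty$ probability density $k$ supported in the unit ball of $Z$. For a continuous function $e$ on $Z$, let

$$G_e(z,r)=\nabla_z\int e(z-r\zeta)\,k(\zeta)\,d\zeta .$$

This expression is linear in $e$. Suppose $|e|\le\beta$ on $z+2rB$. Differentiating the kernel then gives

$$\text{(4.10)}\qquad \|G_e\|\le c\beta/r,\qquad\|DG_e\|\le c\beta/r^2\qquad\text{within distance $r/4$ of }(z,r).$$

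Here and below, $c$ denotes constants depending only on $k$ and $\|A\|$.

Put $e_w=\frac12d(\cdot,w)^2$ and define

$$P(x)=\big(z-G_{e_w}(z,\delta d(x)),\ w\big)\ \text{ if }d(x)>0,\qquad P(x)=x\ \text{ otherwise}.$$

We shall show that $\hat R=R\circ P$ satisfies (4.8).

Fix $x=(z,w)$ with $t=d(x)>0$, and put $r=\delta t$. Let $x'=(z',w')$ satisfy $\|x'-x\|\le t^2$, and put $r'=\delta d(x')$. Then $|r'-r|\le2\delta\|x'-x\|$. Consider the compact convex set

$$C=\operatorname{conv}\{\zeta\in z+3tB\mid(\zeta,w)\in S(0)\}.$$

Since $D$ is convex and $g-A$ has rank $o(1)$, both $\phi(\zeta,w)$ and $d(\zeta,w)$ are $o(t)$ for $\zeta\in C$. On $z+tB$, this gives

$$\operatorname{dist}(\cdot,C)\le d(\cdot,w)\le\operatorname{dist}(\cdot,C)+o(t).$$

With $e_C=\frac12\operatorname{dist}(\cdot,C)^2$, we obtain on the same ball

$$\text{(4.11)}\qquad |e_w-e_C|=o(t^2),\qquad |e_{w'}-e_w|=o(t)\,\|w'-w\|.$$

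Let $\Pi$ be the projection onto $C$. Since $\nabla e_C=\mathrm{id}-\Pi$ and $k$ is even,

$$Q(z,r):=z-G_{e_C}(z,r)=\int\Pi(z-r\zeta)\,k(\zeta)\,d\zeta .$$

Keep $C$ fixed. Then $Q$ takes values in $C$ and has rank $1$ in each argument. As $\Pi$ is nonexpansive, $\|D^2Q\|\le c/r$ within distance $r/4$ of $(z,r)$.

Put $\xi=P(x)$ and $\xi'=P(x')$. By (4.10) and (4.11),

$$\text{(4.12)}\qquad \xi=(Q(z,r),w)+o(t),\qquad \xi'-\xi=\big(Q(z',r')-Q(z,r),\,w'-w\big)+o(1)\|x'-x\|.$$

Consequently,

$$\text{(4.13)}\qquad \phi(\xi)=o(t),\qquad\|\xi-x\|\le(1+\delta+o(1))\,t,\qquad\|\xi'-\xi\|\le(1+2\delta+o(1))\|x'-x\|.$$

*Step 3: the remaining correction is almost constant.* Put $u=R(\xi)-\xi$ and $y=g(\xi+u)-Au$, and define $u',y'$ likewise from $\xi'$. Then $u$, $y-g(\xi)$ and $f_y(0)$ are all $o(t)$. Since $R$ is Lipschitz and $A$ vanishes on $W$, (4.12) gives

$$\text{(4.14)}\qquad y'-y=A\big(Q(z',r')-Q(z,r)\big)+o(1)\|x'-x\|.$$

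By the localized estimate (3.6),

$$\text{(4.15)}\qquad \|u'-u\|\le K\sup_b\,|d_D(b+y'-y)-d_D(b)|,$$

where $b$ ranges over points within distance $o(t)$ of $g(\xi)$.

Let $q$ be a subgradient of $d_D$ at $\tilde b=b$ or at $\tilde b=b+y'-y$. Then $\|q\|\le1$ and $\tilde b=g(\xi)+o(t)$. For $\zeta\in C$,

$$\langle q,A(\zeta-Q(z,r))\rangle=\langle q,g(\zeta,w)-\tilde b\rangle+o(t)\le\phi(\zeta,w)+o(t)=o(t).$$

Hence $\chi=\langle q,A(Q(\cdot,\cdot)-Q(z,r))\rangle$ is bounded above by $\beta t$, where $0<\beta=o(1)$ does not depend on $q$. Also $\chi(z,r)=0$ and $\|D^2\chi\|\le c/r$. A Taylor step of length $r\sqrt\beta$ in the gradient direction yields

$$\|D\chi(z,r)\|\le(c+1/\delta)\sqrt\beta=o(1).$$

Because $\|x'-x\|\le t^2$, it follows that $\chi(z',r')=o(1)\|x'-x\|$. By (4.14), the same holds for $\langle q,y'-y\rangle$.

By convexity, the difference in (4.15) lies between two numbers of this form. Therefore

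$$\|u'-u\|=o(1)\|x'-x\|.$$

*Step 4: conclusion.* The second estimate in (4.8) follows from (4.9), (4.13) and $u=o(t)$. In particular, $\hat R$ is continuous at the solutions near $x^0$.

By (4.13) and Step 3, the first estimate holds whenever $x$ is infeasible and $x'$ is sufficiently close to $x$. So it holds along every segment near $x^0$ whose relative interior avoids $S(0)$. Split any other segment at its first and last point in $S(0)$. These two points are fixed by $\hat R$, and the triangle inequality completes the proof. □

**Remark 2.** (*Subsmooth sets.*) Let $M\subset\mathbb R^n$ be closed and uniformly subsmooth near $x^0\in M$, cf. [2]. This means that $\langle v,x'-x\rangle\le\omega(\|x'-x\|)$ for $x,x'\in M$ near $x^0$ and unit proximal normals $v$ at $x$, where $\omega\in C^1$ and $\omega(0)=\omega'(0)=0$. The inequalities

$$\langle v,\xi-x\rangle-\omega(\|\xi-x\|)\le0,$$

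indexed by these pairs $(x,v)$, form a $C^1$ system in $\xi$ with values in a space $\ell^\infty(I)$. Near $x^0$, they hold on $M$, and a nearest point shows $\phi\ge\frac12\operatorname{dist}(\cdot,M)$. Hence $M$ has local retractions satisfying (4.8). ◇

### 4.4 The situation for semialgebraic sets

By Example 2, one equation cannot suffice without convexity. For semialgebraic $D\subset\mathbb R^m$, finitely many do. Intersecting $D$ with a closed ball around $g(x^0)$ does not change $\phi$ near $x^0$, so we take $D$ compact.

We use the $\Lambda_2$-regular stratification of Kurdyka and Pawłucki [14]. It splits $D$ into finitely many cells $C$ such that each $\operatorname{cl}C\setminus C$ is a union of cells of lower dimension. In suitable linear coordinates, each cell is a point, an open set, or the graph of a $C^2$ map $\psi$ on a bounded open set $\Omega$ with

$$\text{(4.16)}\qquad \|D\psi(a)\|\le c,\qquad\|D^2\psi(a)\|\le c/\operatorname{dist}(a,\operatorname{bd}\Omega).$$

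**Theorem 4.4.** *Let $D\subset\mathbb R^m$ be compact and semialgebraic, $A:X\to\mathbb R^m$ bounded and linear, and $L>0$. There are $\varepsilon>0$ and correctors $\sigma_1,\dots,\sigma_N$, depending only on $D$, $A$ and $L$, with the following property. If a map $g$ and a point $x$ satisfy*

$$\text{(4.17)}\qquad g-A\text{ has rank $\varepsilon$ on }U=x+\varepsilon^{-1}\phi(x)B,\quad\text{and (4.4) holds for all }\xi\in U,$$

*then one of the methods ALG($\sigma_j$), started at $x$, converges to a point of $S(0)$.*

*In particular, system (1.1) is calm at $(0,x^0)$ if and only if, for some $L$ and every $x$ near $x^0$, one of the corresponding $N$ equations (4.1) yields a solution.* ◇

*Proof.* The equivalence follows from the first assertion, (4.4) and (4.2).

Put $H=A(X)$ and fix a linear right inverse $V:H\to X$. We use only correctors $V\tau$, where $\tau:\mathbb R^m\to H$ is Lipschitz and vanishes on $D$. The norm on $\mathbb R^m$ is taken Euclidean, which affects only constants.

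Suppose the first assertion is false. Then every finite set $F$ of such maps and every sufficiently small $\varepsilon$ admit a pair $(g,x)$ satisfying (4.17) for which all members of $F$ fail. Direct the indices $(F,\varepsilon)$ by increasing $F$ and decreasing $\varepsilon$, and fix an ultrafilter containing all tails. Limits, $o(\cdot)$, $O(\cdot)$ and inequalities are understood along this ultrafilter.

For a fixed map $\tau$, let $u$ solve (4.1), and put

$$y=g(x+u)-Au,\qquad b=g(x+u)=y+\tau(y),\qquad t=d_D(b).$$

These quantities depend on the index. By assumption, $t>0$ for every fixed $\tau$. We construct from $\tau$ a new fixed map $\tau'$.

*Step 1: choice of a cell.* By (4.4) and compactness in $H$, there is a fixed $h\in H$ with $d_D(b+th)=o(t)$. Among the cells at distance $o(t)$ from $b+th$, choose $C$ of least dimension, and pick

$$q\in C,\qquad q=b+th+o(t).$$

By minimality, the distance of $q$ from $\operatorname{cl}C\setminus C$ is at least a fixed positive multiple of $t$.

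In the coordinates of $C$, put $\Phi(a,\tilde a)=\tilde a-\psi(a)$. For a point cell, let $\Phi$ be the difference from that point. For an open cell, let $\Phi$ be the zero map on it. In each case, on the domain of $\Phi$,

$$C=\Phi^{-1}(0)\qquad\text{and}\qquad d_D\le c\|\Phi\|.$$

For a graph, the first bound in (4.16) shows that the base point of $q$ also has distance at least a fixed multiple of $t$ from $\operatorname{bd}\Omega$. By the second bound, on every ball of radius $o(t)$ about $q$, the map $\Phi$ is defined and

$$\text{(4.18)}\qquad D\Phi=\Gamma+o(1),\qquad\Gamma:=\lim D\Phi(q).$$

This is obvious for the other two kinds of cells.

*Step 2: a Lipschitz correction towards $C$.* Choose a subspace $H'\subset H$ which $\Gamma$ maps bijectively onto $\Gamma H$. Let $J$ be the orthogonal projection onto $\Gamma H$, followed by the inverse of this bijection. Then $J\Gamma=\mathrm{id}$ on $H'$ and $\ker J=(\Gamma H)^\perp$.

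Let $E$ be the set of points $e$ such that $\Phi$ is defined and $\|J(D\Phi-\Gamma)\|\le\frac12$ on $e+3\|J\Phi(e)\|B$. For $e\in E$, the map $\zeta\mapsto\zeta-J\Phi(e+\zeta)$ is a contraction of the ball of radius $2\|J\Phi(e)\|$ in $H'$. Its fixed point $\rho(e)$ satisfies

$$J\Phi(e+\rho(e))=0.$$

The map $\rho$ is Lipschitz on $E$. To see this, let $\beta=\|J\Phi(e)\|\ge\|J\Phi(e')\|$. If $\|e-e'\|\ge\beta$, then $\|\rho(e)-\rho(e')\|\le4\|e-e'\|$. Otherwise both corrected points lie in $e+3\beta B$, and subtracting their equations gives

$$\|\rho(e)-\rho(e')\|\le(2\|J\Gamma\|+1)\|e-e'\|.$$

Extend $\rho$ coordinatewise to a Lipschitz map $\mathbb R^m\to H'$. This map does not depend on the index.

*Step 3: the new map.* For $v\in\mathbb R^m$, define

$$\theta(v)=d_D(v+\tau(v)),\qquad e(v)=v+\tau(v)+\theta(v)h,$$

$$\tau'(v)=\tau(v)+\theta(v)h+[\rho(e(v))]_{\theta(v)},$$

where $[\cdot]_\theta$ is the projection onto $\theta B$. The map $\tau'$ is Lipschitz, takes values in $H$ and vanishes on $D$. Let $u',y',b',t'$ belong to it.

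Since $\|\tau'(y)-\tau(y)\|\le(\|h\|+1)t$, the contraction property gives $u'-u=O(t)$. Hence $y'-y=o(t)$, and so

$$\theta(y')=t+o(t),\qquad e(y')=q+o(t).$$

By (4.18), $e(y')\in E$ and $\rho(e(y'))=o(t)$. The projection onto $\theta(y')B$ is therefore inactive, and $b'=e(y')+\rho(e(y'))$. We conclude

$$\text{(4.19)}\qquad b'=q+o(t),\qquad t'=o(t),\qquad\Phi(b')\perp\Gamma H,\qquad0<t'\le c\|\Phi(b')\|.$$

*Step 4: no cell is chosen twice.* Start with $\tau=0$ and repeat Steps 1–3. Consider one round, with the notation above, and let $h'$ be the vector chosen in the next round. By (4.19), the point $\tilde q$ chosen in any later round satisfies $\tilde q=b'+t'h'+o(t')$. Thus (4.18) and (4.19) give

$$\|\Phi(\tilde q)\|=\|\Phi(b')+t'\Gamma h'\|+o(t')\ge\|\Phi(b')\|-o(t')>0.$$

Hence $\tilde q\notin C$. The rounds thus produce infinitely many different cells, a contradiction. □

**Remark 3.** (*Intersection with closed sets.*) Let $M\subset X=\mathbb R^n$ be closed and semialgebraic, and let $S_M(p)=\{x\in M\mid g_i(x)\le p_i,\ i=1,\dots,m\}$. Projecting onto $M$ shows that $S_M$ is calm exactly if the system $(g(x),x)\in\mathbb R^m_-\times M$ is calm. Theorem 4.4 therefore gives a necessary and sufficient condition here, whereas the linear systems in [11, (4.29)] give a sufficient one. ◇

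**Remark 4.** (*Parameters.*) The correctors do not depend on the nonlinear part of $g$, so they serve whole families of systems. Let $g(x,\pi)$ be Lipschitz in a parameter $\pi$ from a metric space, uniformly in $x$. Let $D_xg$ be continuous at $(x^0,\pi^0)$, and let $g(x^0,\pi^0)\in D$. Suppose that (1.2) holds uniformly for $(x,\pi)$ near $(x^0,\pi^0)$, which is Robinson stability [10].

Then (4.17) holds near this point for a fixed $L$ and any prescribed $\varepsilon$. By (4.3), the limits $R_j(x,\pi)$ of the methods are jointly Lipschitz. For semialgebraic $D$, one of these finitely many functions solves the system at each nearby $(x,\pi)$. For convex $D$ and compact $A$, the single function $R_\lambda$ does so when $2\lambda L<1$, by (4.7). ◇
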